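\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}

\title{Risk-sensitive Learning from Prediction Errors Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-sensitive Q-learning stores one number per state-action pair and changes it by a nonlinear function of the temporal difference (TD) error. With a fixed utility function it learns a utility-based shortfall. Existing algorithms for conditional value-at-risk (CVaR), or for the probability weighting of prospect theory, store further statistics or use several samples per update. We show that neither is necessary. If the nonlinearity follows a predetermined schedule and need not be monotone, then every continuous law-invariant valuation function can be learned almost surely, in every finite discounted Markov decision process with bounded rewards, by updating one pair at a time. We then determine the cost. Let $k$ be the algebraic degree of the agent's indifference surface in the space of lotteries. No schedule of measurable nonlinearities converges on all smooth reward densities at a rate $n^{-a}$ with $a>1/(2+2\lceil\log_2k\rceil)$. Every smaller exponent is attained if the valuation is identified by a function of $k$ independent outcomes, rewards have smooth densities, and there are no self-transitions. In that setting the optimal exponent is $1/2$ for shortfalls with bi-Lipschitz utility, $1/4$ for quadratic probability weighting and $1/6$ for cubic weighting. CVaR and the weighting functions of Tversky--Kahneman and Prelec can be learned, but at no polynomial rate.
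\end{abstract}

\section{Introduction}
There are two accounts of how a learning agent becomes sensitive to risk. In the first, the agent keeps separate estimates of statistics such as variance and skewness and combines them when it chooses \citep{symmonds2011}. In the second, it keeps a single value per option and responds nonlinearly to its prediction errors \citep{mihatsch2002}. \citet{shen2014} developed the second account for Markov decision processes (MDPs). They proved that Q-learning with a utility function applied to the temporal difference (TD) error converges to the optimal values of a \emph{utility-based shortfall}. From behavioral and fMRI data they argued that a separate representation of higher order statistics is unnecessary.

This leaves open how far the second account reaches. Dynamic programming works for general valuation functions \citep{shen2013}, but the learning rule covers only shortfalls, and \citet{shen2014} point to the difficulty of finding such a rule for prospect theory itself. The theory of elicitation suggests an obstacle. The expected update is linear in the outcome distribution, so the distributions that share an equilibrium form a convex set. Under regularity conditions this convexity characterizes shortfalls \citep{weber2006}. It fails for CVaR \citep{gneiting2011} and for nearly all forms of probability weighting \citep{kou2016}.

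Later algorithms avoid the obstacle by using more resources. Some learn auxiliary quantities, such as a table of quantiles next to the table of CVaR values \citep{huang2018,coache2022,luo2026}. Others draw many successors of the same state-action pair for one update \citep{ramasubramanian2021,wang2025}. Both approaches give up the feature that distinguishes the second account from the first.

We keep that feature. The agent stores only its Q-values and a counter, and each update is a function of one TD error. We drop only the requirement that this function be one increasing utility function, scaled by a learning rate. There are three results.
\begin{enumerate}
\item Every continuous law-invariant valuation function can be learned in this way, in all finite discounted MDPs with bounded rewards (Theorem \ref{th:all}). Rewards with exponential tails are allowed if the valuation is continuous on such laws.
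\item If the indifference surface of the valuation has algebraic degree $k$, the exponent of almost sure convergence on smooth reward densities is at most
\[
\frac{1}{2+2\lceil\log_2k\rceil}
\]
for every schedule of measurable functions (Theorem \ref{th:lower}). The bound is sharp for valuations identified by $k$ independent outcomes, in MDPs with smooth reward densities and no self-transitions (Theorem \ref{th:upper}).
\item Convexity of the indifference sets, among smooth densities with exponential tails, is forced if the functions are monotone or if the exponent exceeds $1/4$ (Theorem \ref{th:rigid}).
\end{enumerate}

Several ingredients come from elsewhere. Producing Lie brackets by oscillating inputs is a classical method of nonlinear control \citep{sussmann1991}, used also in extremum seeking \citep{durr2013} and for steering families of systems with one input \citep{agrachev2016}. The cost of such maneuvers is studied in motion planning \citep{jean2001}, and recursively balanced commutators appear in the Solovay--Kitaev algorithm \citep{dawson2006}. The link between algebraic level sets and the number of observations is due to \citet{casalaina2017}, whose loss functions see several observations at once. Our learner sees one. To our knowledge, neither its universality nor the logarithmic law for its speed was known.

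Section \ref{sec:val} defines valuation functions and their degree and explains the mechanism on an example. Section \ref{sec:rl} states the main theorems, and Section \ref{sec:human} applies them to standard models of risk preference. All proofs are in Appendix \ref{sec:proofs}.

\section{Valuation Functions and Their Degree}\label{sec:val}
For $L\ge1$ let $\mathscr P_L$ be the set of laws of real random variables $X$ with
\[
\mathbb P(|X|>Lt)\le\psi(t)\quad\text{for all }t\ge1,
\]
and let $\mathscr P=\bigcup_L\mathscr P_L$. Here either $\psi=0$ (the \emph{bounded case}) or $\psi(t)=e^{-t}$ (the \emph{exponential case}). Each $\mathscr P_L$ is weakly compact. Theorem \ref{th:all} covers both cases. The other theorems concern the exponential case.

A law-invariant \textbf{valuation function} is a map $\rho:\mathscr P\to\R$, also written $\rho(X)$, that satisfies the two axioms of \citet{shen2014}:
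\begin{itemize}
\item[I] (monotonicity) $\rho(X)\le\rho(Y)$ if $X\le Y$;
\item[II] (translation invariance) $\rho(X+y)=\rho(X)+y$ for $y\in\R$.
\end{itemize}
We call $\rho$ \emph{continuous} if it is weakly continuous on every $\mathscr P_L$. The following examples will be used.
\begin{itemize}
\item[(a)] The \emph{shortfall} of a utility function $u$ at acceptance level $x_0$ is the root $m$ of $\E u(X-m)=x_0$. We take $u$ increasing and bi-Lipschitz, as in the convergence theorem of \citet{shen2014}.
\item[(b)] Let $w:[0,1]\to[0,1]$ be continuous and nondecreasing, with $w(e^{-t})$ and $1-w(1-e^{-t})$ integrable over $t>0$. The \emph{rank-dependent} valuation \citep{yaari1987} is
\[
\rho_w(X)=\int_\R\big[w(\mathbb P(X>x))-\mathbf 1\{x<0\}\big]\,dx .
\]
It is continuous by dominated convergence. This is the probability weighting part of cumulative prospect theory \citep{tversky1992}. The choice $w(z)=(z-1+\tau)_+/\tau$ gives CVaR at level $\tau\in(0,1)$.
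\item[(c)] The \emph{moment model} of order $k\ge2$ is $\E X+\sum_{j=2}^k\lambda_j\E(X-\E X)^j$ with $\lambda_k\ne0$. It satisfies II but need not satisfy I, and we use it only in one-step tasks.
\end{itemize}

\subsection{The Degree of an Indifference Surface}
Let $\mathscr B$ be the Fr\'echet space of smooth functions $f$ with $\sup_xe^{|x|}|f^{(j)}(x)|<\infty$ for every $j\geq0$. Let $\mathscr D$ be the set of probability densities $p\in\mathscr B$ with $\inf_xe^{|x|}p(x)>0$. For example, a bounded lottery plus standard logistic noise has its density in $\mathscr D$. The set $\mathscr D$ is convex and invariant under translation. If $p\in\mathscr D$, $f\in\mathscr B$ and $\int f=0$, then $p+\theta f\in\mathscr D$ for small $|\theta|$.

A \emph{polynomial of degree at most $k$} on $\mathscr D$ is a function $p\mapsto B(p,\dots,p)$, where $B$ is a symmetric $k$-linear form on $\mathscr B$, not necessarily continuous. Since $\int p=1$, lower degrees are included. The \emph{indifference surface} of $\rho$ is
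\[
\mathscr N=\{p\in\mathscr D:\rho(p)=0\}.
\]
All other level sets are translates of it. The \textbf{degree} $\deg\rho\in\{1,2,\dots,\infty\}$ is the least degree of a nonzero polynomial that vanishes on $\mathscr N$.

\begin{proposition}\label{prop:deg}
Shortfalls have degree $1$. If $w$ is a polynomial of degree $k$, then $\deg\rho_w=k$. If $w$ is real analytic on $(0,1)$ and not a polynomial, then $\deg\rho_w=\infty$. CVaR has infinite degree. The moment model of order $k$ has degree $k$.
\end{proposition}

\subsection{An Example with Four Phases}\label{sec:toy}
Consider one value $q$ that predicts a random reward $X$. Many small updates proportional to $f(X-q)$ make $q$ follow the differential equation $\dot q=\E f(X-q)$. Use
\[
f=\sin,\quad \cos,\quad -\sin,\quad -\cos
\]
in this order, each for time $\eps$. The first order effects cancel. However, each phase starts where the previous one ended, and a Taylor expansion shows that the net displacement is
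\[
\eps^2\big[(\E\sin(X-q))^2+(\E\cos(X-q))^2\big]+O(\eps^3)=\eps^2\,\E\cos(X-X')+O(\eps^3),
\]
where $X'$ is an independent copy of $X$. If each cycle is followed by $f(x)=x-1$ for time $\eps^2$, the leading drift vanishes at
\[
q=\E X-\E[1-\cos(X-X')].
\]
For small stakes this is close to $\E X-\mathrm{Var}\,X$. The drift is quadratic in the reward distribution, although no update has seen two rewards. The small excursion of $q$ carries the information from one phase to the next.

\section{Reinforcement Learning with Scheduled Utility Functions}\label{sec:rl}
Consider an MDP with a finite set $\mathbf K$ of state-action pairs and discount factor $\gamma\in[0,1)$. Each pair $(s,a)$ produces a reward $r$ with law in $\mathscr P$ and a successor $s'$, which may be dependent. A successor may be terminal. In that case its value is $0$ and the agent restarts. For a table $Q$ put $V_Q(s)=\max_aQ(s,a)$. The optimal risk-sensitive values \citep{shen2013,shen2014} solve
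\begin{equation}\label{eq:bellman}
Q^*(s,a)=\rho\big(r+\gamma V_{Q^*}(s')\big),\qquad(s,a)\in\mathbf K.
\end{equation}
By Axioms I and II, the right side is a $\gamma$-contraction in the sup-norm $\|\cdot\|$. Hence $Q^*$ exists and is unique.

A \textbf{schedule} is a deterministic sequence $(\kappa_n,u_n)_{n\ge1}$ of pairs $\kappa_n\in\mathbf K$ and Borel functions $u_n:\R\to\R$. Learning rates are absorbed in $u_n$, so the rule of \citet{shen2014} has the form $u_n=\alpha_n(u-x_0)$. We write $Q_n$ for the table before update $n$ of Algorithm \ref{alg}. The behavior policy is arbitrary, except that it must visit every pair infinitely often with probability 1.

\begin{algorithm}[ht]
\caption{Q-learning with scheduled utility functions}\label{alg}
\begin{algorithmic}
\State set $Q=0$;
\For{$n=1,2,\dots$}
\State follow the behavior policy until $(s,a)=\kappa_n$ is executed, and observe $r,s'$;
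\State $Q(s,a)\Leftarrow Q(s,a)+u_n\big(r+\gamma V_Q(s')-Q(s,a)\big)$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:all}
Let $\rho$ be a continuous law-invariant valuation function, in the bounded or the exponential case. For every $\mathbf K$ and $\gamma$ there is a schedule of Lipschitz functions such that $Q_n\to Q^*$ with probability 1 in every MDP with these pairs, this discount factor and reward laws in $\mathscr P$.
\end{theorem}

The schedule does not depend on the transition probabilities, the reward laws or a bound on the rewards. The proof is in Appendix \ref{sec:pall}.

For rates, call an MDP \emph{smooth} if no state has a transition to itself and the reward, given $(s,a,s')$, has a density in the Schwartz class and a law in $\mathscr P$. The simplest example is the \emph{one-step task}, which has one pair, a terminal successor and a reward density $p\in\mathscr D$.

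\begin{assumption}\label{ass}
There are $c>0$ and a Borel function $h:\R^k\to\R$ of polynomial growth such that $H(X):=\E h(X_1,\dots,X_k)$, with $X_i$ independent copies of $X$, satisfies $H(X)\rho(X)\ge c\rho(X)^2$ on $\mathscr P$.
\end{assumption}

Under this assumption, for $X$ with density in $\mathscr D$, the continuous function $q\mapsto H(X-q)$ changes sign at $\rho(X)$. So $H$ vanishes on $\mathscr N$, and $\deg\rho\le k$.

\begin{theorem}\label{th:upper}
Let the valuation function $\rho$ satisfy Assumption \ref{ass}, and let $a<1/(2+2\lceil\log_2k\rceil)$. For every $\mathbf K$ and $\gamma$ there is a schedule of Lipschitz functions such that $\|Q_n-Q^*\|=O(n^{-a})$ with probability 1 in every smooth MDP with these pairs and this discount factor.
\end{theorem}

\begin{theorem}\label{th:lower}
Let $\rho:\mathscr D\to\R$ be translation invariant, and let $a>0$. Suppose that some schedule satisfies $|Q_n-\rho(p)|=O(n^{-a})$ with probability 1 in the one-step task, for every $p\in\mathscr D$. Then $\deg\rho$ is finite, and
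\[
a\le\frac1{2+2\lceil\log_2\deg\rho\rceil}.
\]
\end{theorem}

In both theorems the implied constant may depend on the task and on the sample path. Theorem \ref{th:lower} assumes no regularity of the $u_n$ and no particular learning rates. The proofs are in Appendices \ref{sec:pupper} and \ref{sec:plower}.

The logarithm arises as follows. An agent whose value is accurate to $\eps$ can only make excursions of size $\eps$. A cycle like that of Section \ref{sec:toy} multiplies two available drifts, at the cost of slowing them by a factor $\eps$. It can be applied to drifts that were themselves produced by cycles. After $m$ levels the degree is $2^m$, and unit progress needs a path of length $\eps^{-m}$. Spread over $n$ samples, such a path collects noise of size $\eps^{-m}/\sqrt n$. This is below $\eps$ when $n\ge\eps^{-2m-2}$. The lower bound shows that no schedule can raise the degree faster.

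The last theorem gives two conditions that restore the convexity enjoyed by shortfalls. Its proof is in Appendix \ref{sec:pdeg}.

\begin{theorem}\label{th:rigid}
Let $\rho$ be a valuation function, and suppose that a schedule satisfies $Q_n\to\rho(p)$ with probability 1 in the one-step task for every $p\in\mathscr D$. Assume that either (i) every $u_n$ is nondecreasing, or (ii) there is $a>1/4$ such that the error is almost surely $O(n^{-a})$ for every $p\in\mathscr D$. Then all level sets of $\rho$ in $\mathscr D$ are convex.
\end{theorem}

\section{Learning Standard Models of Risk Preference}\label{sec:human}
\subsection{Optimal Exponents}
Define the \emph{optimal exponent} of $\rho$ as the supremum of all $a>0$ for which the conclusion of Theorem \ref{th:upper} holds with Borel schedules, and as $0$ if there is none.

Assumption \ref{ass} holds for a shortfall with $k=1$ and $h=u-x_0$. If $w(z)=\sum_{i=1}^kw_iz^i$, it holds for $\rho_w$ with $h=\sum_iw_i\min(x_1,\dots,x_i)$. Indeed, the minimum of $i$ copies of $X$ exceeds $x$ with probability $\mathbb P(X>x)^i$, so $H=\rho_w$. For the moment model, expanding the central moments gives a polynomial $h$ in $k$ variables with $H=\rho$. The proof of Theorem \ref{th:upper} does not use Axiom I in the one-step task. Together with Proposition \ref{prop:deg}, the theorems now give the following.

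\begin{corollary}\label{cor}
The optimal exponents are those in Table \ref{tab}. The valuations in its last two rows can nevertheless be learned with probability 1 in all finite MDPs with reward laws in $\mathscr P$.
\end{corollary}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}\hline
valuation&degree&optimal exponent\\\hline
shortfall with bi-Lipschitz utility&1&$1/2$\\
quadratic weighting; mean--variance$^\dagger$&2&$1/4$\\
cubic weighting; moment model of order 3$^\dagger$&3&$1/6$\\
quartic weighting; moment model of order 4$^\dagger$&4&$1/6$\\
polynomial weighting of degree $k$&$k$&$1/(2+2\lceil\log_2k\rceil)$\\
non-polynomial weighting, analytic on $(0,1)$&$\infty$&$0$\\
CVaR&$\infty$&$0$\\\hline
\end{tabular}
\caption{Optimal exponents in smooth MDPs. Entries marked $\dagger$ refer to the one-step task.}\label{tab}
\end{table}

The inverse-S curve $w(z)=2z-3z^2+2z^3$ belongs to the third row. The sixth row contains the curve $z^c/(z^c+(1-z)^c)^{1/c}$ of \citet{tversky1992}, for $1/2\le c<1$, and the curve $\exp(-(-\log z)^c)$ of \citet{prelec1998}, for $0<c<1$.

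\subsection{Discussion}
As a statement about what can be learned in the limit, the suggestion of \citet{shen2014} holds well beyond shortfalls. No continuous law-invariant valuation function requires stored higher order statistics.

For fast learning, their choice of shortfalls is close to forced. Suppose an agent is indifferent between two lotteries in $\mathscr D$, but not between them and one of their mixtures. If it learns from TD errors alone, its exponent is at most $1/4$. In the one-step task, two running averages estimate a mean--variance value with exponent $1/2$. A separate representation of variance therefore has a measurable benefit, which is speed.

The rates concern accuracy after every update, as is appropriate when the current values drive choices. They do not restrict agents that may make large excursions between announced reading times, or rules that can read $Q$ separately from the TD error. Our schedules discard transitions of pairs that are not due, and their constants are large. They establish what is possible and are not offered as fitted models of behavior.

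\section{Summary}
With a predetermined schedule of nonlinearities, Q-learning from single TD errors learns every continuous law-invariant valuation function in finite discounted MDPs. On smooth reward densities its speed is limited by the logarithm of the degree of the indifference surface. In smooth MDPs this limit is sharp whenever Assumption \ref{ass} holds with $k=\deg\rho$.

Three questions remain open: (a) the optimal exponent for valuations of finite degree that do not satisfy this assumption, (b) the optimal exponent in the presence of self-transitions, and (c) whether Theorem \ref{th:all} survives when all pairs are updated concurrently, each by its own visit count.

\appendix
\section{Mathematical Proofs}\label{sec:proofs}

\subsection{Realizing Brackets}
Suppose that one pair $(s,a)$ is updated while the rest of the table is frozen. Let $q$ be its entry and $\delta(q)$ its random TD error. For a bounded smooth $f$, the \emph{field} of $f$ is $g_f(q)=\E f(\delta(q))$.

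A \emph{word} is a finite list of such functions with durations. It acts on $q$ by following $\dot q=g_f(q)$ for each entry in turn. A \emph{segment} is its restriction to a time interval. Reversing the list and negating the functions gives the inverse map. Put $[G_1,G_2]=G_1G_2'-G_2G_1'$. A field has depth $0$, and the depth of a bracket is one more than the larger depth of its arguments.

\begin{lemma}\label{lm:word}
Let $G$ be a sum of iterated brackets, of depth at most $m$, of fields $g_{f_i}$. Let $1/\eps$ be an integer. There is a word $W$ in the functions $\pm f_i$, determined by $\eps$ and the formal expression for $G$, whose entries have duration $\eps$ and whose total duration is $O(\eps^{1-m})$, with the following property. If the fields are smooth with bounded derivatives, then in $C^2(\R)$
\[
W=\id+\eps G+O(\eps^2),\qquad\text{and every segment of $W$ is }\id+O(\eps).
\]
The constants depend only on the shape of the expression and on a bound for the $C^{r_0}$ norms of the fields, where $r_0$ depends only on $m$.
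\end{lemma}
\begin{proof}
We prove the estimates in every $C^r$ by induction on depth. Each step loses a fixed number of derivatives. For a field, take its flow for time $\eps$. Suppose that $W_1,W_2$ are words for $G_1,G_2$, and write $W_i=\id+\eps a_i$ with $a_i=G_i+O(\eps)$. By Taylor's formula,
\[
W_2\circ W_1-W_1\circ W_2=\eps^2[a_1,a_2]+O(\eps^3).
\]
Applying $(W_1\circ W_2)^{-1}=\id+O(\eps)$ gives
\[
W_2^{-1}\circ W_1^{-1}\circ W_2\circ W_1=\id+\eps^2[G_1,G_2]+O(\eps^3).
\]
Repeat this commutator $1/\eps$ times. The result is $\id+\eps[G_1,G_2]+O(\eps^2)$, and the duration grows by a factor of at most $4/\eps$. A segment consists of at most $1/\eps$ full commutators and at most eight segments of $W_1^{\pm1},W_2^{\pm1}$, so it is $\id+O(\eps)$. For a sum, concatenate the words.
\end{proof}

\subsection{From One Pair to the Whole Table}
With the other entries frozen, let $h_\rho(q)=\rho(\delta(q))$. For $q<q'$ the difference $\delta(q)-\delta(q')$ lies between $(1-\gamma)(q'-q)$ and $q'-q$. By the axioms, so does $h_\rho(q)-h_\rho(q')$. Thus $h_\rho$ has a unique zero $q^\circ$. With $e=\|Q-Q^*\|$, Eq.~\eqref{eq:bellman} gives $|q^\circ-Q^*(s,a)|\le\gamma\max\{e,|q^\circ-Q^*(s,a)|\}$, and hence
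\begin{equation}\label{eq:root}
|q^\circ-Q^*(s,a)|\le\gamma e.
\end{equation}
In the one-step task $q^\circ=Q^*$ by Axiom II alone.

A \emph{block family} assigns to each integer $L\geq1$ a finite list of bounded Lipschitz functions, to be used for consecutive updates of one pair. It has \emph{accuracy} $\eta_L\to0$ in a given MDP if the following holds for all large $L$. From any table with $e\le L/10$, with probability at least $1-1/L$, the entry stays within $\eta_L$ of the interval between its starting point and $q^\circ$, and ends within $\eta_L$ of $q^\circ$.

To check this property we need only consider $|q|\le L/4$, with all frozen entries in the same range. There $|\gamma V_Q(s')-q|\le L/2$, so $\delta(q)$ has its law in $\mathscr P_L$ for large $L$.

Given a block family, we build a schedule in stages. Let $b_0=\lambda_0=0$, and put
\[
N_j=\Big\lceil\frac{\log(2+b_{j-1})}{1-\gamma}\Big\rceil,\qquad\lambda_j=\lambda_{j-1}+N_j,\qquad L_j=\lambda_j^2\geq j^2.
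\]
Here $b_j$ is the sum of the sup-norms of the functions in block $L_j$. Stage $j$ first makes $N_j$ sweeps through $\mathbf K$ with the \emph{reset} function $u(x)=\mathrm{sign}(x)(|x|-\lambda_j)_+$. It then applies block $L_j$ to each pair in turn.

\begin{lemma}\label{lm:stage}
Suppose that the family has accuracy $\eta_L$. Let $e_j$ be the error at the start of stage $j$. With probability 1, for all large $j$, the error is at most $e_j+|\mathbf K|\eta_{L_j}$ throughout stage $j$, and
\[
e_{j+1}\le\gamma e_j+(|\mathbf K|+1)\eta_{L_j}.
\]
\end{lemma}
\begin{proof}
Stage $j$ has at most $|\mathbf K|\lambda_j$ resets. By the tail bound and the Borel--Cantelli lemma, their rewards satisfy $|r|\le\sqrt{\lambda_j}$ for all large $j$. Since $\sum_j1/L_j<\infty$, only finitely many blocks start with $e\le L_j/10$ and fail.

A reset moves the entry towards its target $X=r+\gamma V_Q(s')$ without passing it, and leaves it within $\lambda_j$ of $X$. The new entry has modulus at most $\gamma\|Q\|+2\lambda_j$. Each sweep therefore contracts $(\|Q\|-2\lambda_j/(1-\gamma))_+$ by the factor $\gamma$. If $x_j$ is the norm after the resets of stage $j$, then for large $j$
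\[
x_j\le\gamma^{N_j}(x_{j-1}+b_{j-1})+\frac{2\lambda_j}{1-\gamma}\le\frac{x_{j-1}}2+1+\frac{2\lambda_j}{1-\gamma}.
\]
So $x_j=O(\lambda_j)=o(L_j)$.

Late resets do not increase the error. Indeed, an entry moves only if $\lambda_j<\sqrt{\lambda_j}+2\|Q^*\|+2e$, which forces $e\ge\lambda_j/3$. In that case $|X-Q^*(s,a)|\le\sqrt{\lambda_j}+2\|Q^*\|+\gamma e\le e$ for large $j$.

By Eq.~\eqref{eq:root}, a successful block raises the error by at most $\eta_{L_j}$. Hence all late blocks start with $e\le L_j/10$ and succeed. Each leaves its own entry with error at most $\gamma(e_j+|\mathbf K|\eta_{L_j})+\eta_{L_j}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:all}}\label{sec:pall}
By Lemma \ref{lm:stage}, it suffices to build blocks of accuracy $\eta=1/L$. Fix $L$. The constants below may depend on $L,\rho,\gamma$, but not on the MDP or the table.

\emph{Step 1: approximation.} Let $\hat\nu(\omega)=\int e^{i\omega x}d\nu(x)$. By the Stone--Weierstrass theorem, real parts of linear combinations of products $\hat\nu(\omega_1)\cdots\hat\nu(\omega_k)$ are dense in $C(\mathscr P_L)$. The characteristic functions of laws in $\mathscr P_L$ are equicontinuous. We may therefore perturb the frequencies in each product so that
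\begin{equation}\label{eq:generic}
\textstyle\sum_jc_j\omega_j\ne0\quad\text{for all nonzero }(c_j)\in\{0,\pm1,\pm(1-\gamma)\}^k.
\end{equation}
Choose such an approximation of $\rho$ with error at most $(1-\gamma)\eta/8$. Let $G(q)$ be its value at the law of $\delta(q)$, and put $c=(1-\gamma)\eta/16$. On $|q|\le L/4$, the slope bound for $h_\rho$ gives
\begin{equation}\label{eq:sign}
G(q)\ge2c\ \text{ if }q\le q^\circ-\eta/4,\qquad G(q)\le-2c\ \text{ if }q\ge q^\circ+\eta/4.
\end{equation}

\emph{Step 2: products are sums of brackets.} Let $\bar q$ be the largest entry of the other actions at $s$, or $-\infty$ if there are none. On a self-transition, $\delta(q)=r+\gamma\max(q,\bar q)-q$. On other transitions $\delta(q)$ has slope $-1$. So on each side of $\bar q$,
\[
g_\omega(q):=\E e^{i\omega\delta(q)}=z_1e^{-i\omega q}+z_2e^{-i(1-\gamma)\omega q},\qquad|z_1|+|z_2|\le1 .
\]
We claim that $g_{\omega_1}\cdots g_{\omega_k}$ is a linear combination of iterated brackets of the $g_{\omega_j}$ and the constant field $1$, with coefficients that do not depend on the amplitudes $z_1,z_2$.

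Assume this for $F=g_{\omega_1}\cdots g_{\omega_{k-1}}$. The function $F$ is a sum of components $F_\xi\propto e^{-i\xi q}$, where $\xi$ ranges over the sums $\sum_{j<k}c_j\omega_j$ with $c_j\in\{1,1-\gamma\}$. Since $[1,F]=F'$, Lagrange interpolation in the operator $[1,\cdot\,]$ extracts each $F_\xi$. It also extracts each component $E_{\xi'}$ of $g_{\omega_k}$. Now
\begin{equation}\label{eq:witt}
[F_\xi,E_{\xi'}]=i(\xi-\xi')F_\xi E_{\xi'},
\end{equation}
and $\xi\ne\xi'$ by Eq.~\eqref{eq:generic}. Dividing and summing proves the claim. After taking real parts, $G$ is one fixed sum of iterated brackets of fields of sines, cosines and constants, valid on both sides of $\bar q$.

\emph{Step 3: crossing the kink.} Let $W$ be the word of Lemma \ref{lm:word} for this expression. Apply the lemma to the smooth extensions of the fields from either side of $\bar q$. There is then $C$ such that
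\[
|W(q)-q-\eps G(q)|\le C\eps^2\quad\text{for }q\notin Z:=[\bar q-C\eps,\bar q+C\eps],
\]
and the path of $W$ from such a point moves by at most $C\eps$. The true fields are Lipschitz, so their flows preserve order. A path starting in $Z$ lies between two paths starting just outside it. After enlarging $C$, the bound on the movement thus holds for every starting point.

Choose an integer $N$ with $Nc\ge3C+1$. Let $S$ be translation by $(3N+3)C\eps$, which is the flow of a constant function. Consider the word
\[
U=W^N\circ S^{-1}\circ W^N\circ S.
\]
Take $\eps$ so small that $C\eps\le c$ and all paths of $U$ move by less than $\eta/12$.

Let $q\le q^\circ-\eta/3$. By Eq.~\eqref{eq:sign}, each use of $W$ that starts outside $Z$ gains at least $c\eps$. A use that starts in $Z$ ends at or above $\bar q-2C\eps$. Hence a run $W^N$ loses at most $3C\eps$ in total. The first run stays within $NC\eps$ of $S(q)$, and the second within $2NC\eps$ of $q$. So at most one of them meets $Z$, and
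\[
U(q)\ge q+Nc\eps-3C\eps\ge q+\eps .
\]
In the same way, $U(q)\le q-\eps$ for $q\ge q^\circ+\eta/3$. The word $U^{L/\eps}$ therefore ends within $\eta/2$ of $q^\circ$, and stays within $\eta/2$ of the interval between its starting point and $q^\circ$.

\emph{Step 4: sampling.} Replace each entry $f$ of duration $d$ in this fixed word by $M$ updates with the function $(d/M)f$. The functions are bounded, and their fields have Lipschitz constants independent of the MDP. The accumulated noise is a martingale of variance $O(1/M)$, and the accumulated discretization error is $O(1/M)$. By the inequalities of Doob and Gronwall, for large $M$ the sampled path stays within $\eta/2$ of the path of the word with probability at least $1-1/L$. This is the required block. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{sec:pupper}
By adding unused arguments to $h$, assume $k=2^m$. We will take $\eps=L^{-B}$ with a large integer $B$. Exponents denoted by $C$ depend only on $h$ and $k$. There are no self-transitions, so $\delta(q)=X-q$ for a fixed target $X$, and $q^\circ=\rho(X)$.

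\emph{Step 1: approximation.} Let $p$ be the density of $\delta(q)$. It is a finite mixture of fixed Schwartz densities, shifted by at most $L/2$. Poisson summation gives
\[
\frac1{2\pi L}\sum_{\omega\in(\mathbb Z+2^{-j})/L}g_\omega(q)e^{-i\omega x}=\sum_{l\in\mathbb Z}e^{2\pi il2^{-j}}p(x+2\pi Ll).
\]
For $|x|\le\pi L$, the terms with $l\ne0$ and those with $|\omega|>L$ contribute $O(L^{-A})$ for every $A$, uniformly in the shifts. In the integral $H(\delta(q))=\int h(x)\prod_jp(x_j)\,dx$, restrict to $[-\pi L,\pi L]^k$ and use the $j$th truncated series for the $j$th factor. We obtain
\[
H_L(q)=\mathrm{Re}\sum_\omega c_\omega\,g_{\omega_1}(q)\cdots g_{\omega_k}(q),\qquad|H_L(q)-H(\delta(q))|\le\zeta_L=O(L^{-A})
\]
on $|q|\le L/4$, for every $A$. There are $O(L^C)$ terms. The coefficients are $O(L^C)$ and do not depend on the MDP.

A signed sum of a nonempty subset of $2^{-1},\dots,2^{-k}$ has distance at least $2^{-k}$ from $\mathbb Z$. Each $g_\omega$ now has a single frequency. By Eq.~\eqref{eq:witt}, the balanced bracket of depth $m$ with leaves $g_{\omega_1},\dots,g_{\omega_k}$ equals their product times a known constant of modulus at least $(2^kL)^{-(k-1)}$. Expanding into sines and cosines and rescaling the leaves gives
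\[
H_L=\frac\Lambda M\sum_{i=1}^MG_i,\qquad1\le\Lambda,M=O(L^C).
\]
Here each $G_i$ is a balanced bracket of depth $m$ of fields of functions with $C^{r_0}$ norm at most $1$. Lemma \ref{lm:word} applies to each $G_i$ with constants depending only on $m$.

\emph{Step 2: one round.} A \emph{round} consists of $1/\eps$ words, cycling through those for $G_1,\dots,G_M$. A full cycle is $\id+M\eps H_L/\Lambda+O(M^2\eps^2)$. Hence a round follows $\dot q=H_L(q)/\Lambda$ for unit time, with error $O(M\eps)$. Each segment of a round is a composition of at most $1/\eps$ maps of the form $\id+O(\eps)$ in $C^2$. Its first two derivatives are therefore $O(1)$.

Replace each entry $f$ by $\eps^{-m-1}$ updates $\alpha f$, where $\alpha=\eps^{m+2}$. A round then has $T=O(\eps^{-2m-2})$ updates, and $T\alpha^2=O(\eps^2)$. Let $\Phi_{t,t'}$ be the segment between steps $t$ and $t'$, and let $q_t$ be the sampled path. Then
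\[
q_{t'}-\Phi_{0,t'}(q_0)=\sum_{t<t'}\big[\Phi_{t+1,t'}(q_{t+1})-\Phi_{t+1,t'}(\Phi_{t,t+1}(q_t))\big].
\]
Each summand is a martingale difference of size $O(\alpha)$ plus a term $O(\alpha^2)$. By Azuma's inequality, the left side is $O(L\eps)$ for all $t'\leq T$, except with probability $2Te^{-L^2}$.

\emph{Step 3: one block.} A block consists of $\lceil\Lambda L\rceil$ rounds. By Assumption \ref{ass}, wherever $|q-q^\circ|\ge2\zeta_L/c$, the field $H_L$ points towards $q^\circ$ and has modulus at least $c|q-q^\circ|/2$. Thus the flow of one round contracts $(|q-q^\circ|-2\zeta_L/c)_+$ by the factor $e^{-c/(2\Lambda)}$. It also does not increase the distance to any interval containing $[q^\circ-2\zeta_L/c,\,q^\circ+2\zeta_L/c]$. Adding the errors of all rounds, the block has accuracy $\eta_L=O(L^{C-B})$ for $B>C$. It uses $O(L^{C+B(2m+2)})$ updates.

It follows that $N_{j+1}=O(\log L_j)$, so $L_{j+1}/L_j\to1$. By Lemma \ref{lm:stage}, the error is $O(L_j^{C-B})$ throughout stage $j$. By the end of that stage, $O(L_j^{C+1+B(2m+2)})$ updates have been made. The exponent attained is at least
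\[
\frac{B-C}{C+1+B(2m+2)},
\]
which tends to $1/(2m+2)$ as $B\to\infty$. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:plower}
In the one-step task, $q_{t+1}=q_t+u_t(\delta_t)$ with $\delta_t=X_t-q_t$, where the $X_t$ are independent with density $p$. Given the past, $\delta_t$ has density $T_{q_t}p$, where $T_qp=p(\cdot+q)$. For bounded $q$, this density is within constant factors of $e^{-|x|}$. Fix $p_0\in\mathscr N$, and put $p_*=T_{-3}p_0$, so that $\rho(p_*)=3$.

\begin{lemma}\label{lm:clip}
Suppose that $q_t\to\rho(p)$ almost surely for every $p\in\mathscr D$. Let $\theta_t>0$ be constants such that, under $p_0$, almost surely $|u_t(\delta_t)|\le\theta_t$ for all large $t$. Let $\tilde u_t$ be $u_t$ clipped to $[-\theta_t,\theta_t]$.
\begin{itemize}
\item[(i)] For every $p\in\mathscr D$, almost surely $u_t(\delta_t)=\tilde u_t(\delta_t)$ for all large $t$.
\item[(ii)] Only finitely many $n$ have the following property: under $p_*$, the clipped recursion started at time $n$ from any point of $[-1,1]$ stays in $[-2,2]$ forever with probability at least $1/2$.
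\end{itemize}
\end{lemma}
\begin{proof}
Let $\pi_t$ be the integral of $e^{-|x|}$ over $\{u_t\ne\tilde u_t\}$. Paths are bounded, so the conditional Borel--Cantelli lemma under $p_0$ gives $\sum_t\pi_t<\infty$. The same lemma under $p$ gives (i).

Suppose that a large $n$ has the property in (ii). Clipping takes effect before the exit from $[-2,2]$ with probability $O(\sum_{t\ge n}\pi_t)<1/4$. The event $|q_n|\le1$ has positive probability under $p_0$. It also has positive probability under $p_*$, because finite samples from these densities have equivalent laws. So with positive probability under $p_*$, the original recursion stays in $[-2,2]$ from time $n$ on. This contradicts $q_t\to3$.
\end{proof}

\paragraph{Expansions.}
We consider families of functions $F:\mathscr D\to\R$ for which $q\mapsto F(T_qp)$ is smooth. Write $\partial F(p)$ for the derivative at $q=0$. Each member of a family carries a scale $\eps\in(0,1]$, and only finitely many members have scale above any given positive number. We write $F=O(\eps^j)$ if, for all $p,r,R$,
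\[
\sup_{|q|\le R}|\partial^rF(T_qp)|\le C(p,r,R)\,\eps^j
\]
uniformly in the family. For $i,D\geq 1$, we write $F\in\mathcal C_D^i$ if there are continuous polynomials $P_j=O(\eps^j)$ of degree at most $jD$, for $j\ge i$, such that
\[
F=P_i+\dots+P_J+O(\eps^{J+1})\quad\text{for every }J\ge i.
\]
These classes are closed under $\partial$ and under linear combinations with bounded total weight. Also $\mathcal C_D^i\,\mathcal C_D^{i'}\subset\mathcal C_D^{i+i'}$. Since $jD\le2(j-1)D$ for $j\ge2$,
\begin{equation}\label{eq:double}
\eps^{-1}\mathcal C_D^2\subset\mathcal C_{2D}^1 .
\end{equation}

Put $G\langle F\rangle(p)=G(T_{F(p)}p)$. If $G,F,\tilde F=O(\eps)$ and $F-\tilde F=O(\eps^i)$, then $G\langle F\rangle-G\langle\tilde F\rangle=O(\eps^{i+1})$. Taylor's formula expands $G\langle F\rangle$ as $\sum_rF^r\partial^rG/r!$, and therefore
\begin{equation}\label{eq:subst}
G,F,\tilde F\in\mathcal C_D^1,\quad F-\tilde F\in\mathcal C_D^i\quad\Longrightarrow\quad G\langle F\rangle-G\langle\tilde F\rangle\in\mathcal C_D^{i+1}.
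\end{equation}

\begin{lemma}\label{lm:picard}
Let $Y_0=0$ and $Y_k=Y_{k-1}+F_k\langle Y_{k-1}\rangle$ for $1\le k\le K$, where $F_k=O(\eps)$ and $K$ may vary in the family. Suppose also that
\[
Y_k=\sum_{l=0}^kw_{kl}\,G_{kl}\langle Y_l\rangle,
\]
with $G_{kl}\in\mathcal C_D^1$ and $\sum_l|w_{kl}|$ bounded. Then $Y_k\in\mathcal C_D^1$, uniformly in $k$.
\end{lemma}
\begin{proof}
Fix $p$ and $R$, evaluate at $T_qp$ with $|q|\le R$, and let $\eps$ be small. If $|Y_l|\le C\eps$ for $l<k$, the recursion gives $|Y_k|\le1$. The displayed identity then gives $|Y_k|\le C\eps$, where $C$ depends only on the weights and on bounds for the $G_{kl}$ on $|q|\le R+1$. So this bound holds for all $k$.

Let $m_r=\max_k\sup_{|q|\le R}|\partial^rY_k(T_qp)|$, which is finite. Differentiating the identity gives $m_r\le C\eps m_r+\eps\,\Pi_r(m_1,\dots,m_{r-1})$ for a polynomial $\Pi_r$ independent of $\eps$. By induction on $r$, $Y=O(\eps)$.

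Define $Z^0=0$ and $Z_k^{J+1}=\sum_lw_{kl}G_{kl}\langle Z_l^J\rangle$. By induction on $J$, we have $Y-Z^J=O(\eps^{J+1})$ and, by Eq.~\eqref{eq:subst}, $Z^{J+1}-Z^J\in\mathcal C_D^{J+1}$. Adding the expansions of these differences gives the expansion of $Y$.
\end{proof}

\begin{lemma}\label{lm:span}
Let $D<\deg\rho$. Let $A$ be a family of continuous polynomials of degree at most $D$ with $|A(p)|\le C(p)\eps$ for every $p\in\mathscr N$. Then $A=O(\eps)$.
\end{lemma}
\begin{proof}
A symmetric $D$-linear form whose diagonal vanishes on $\mathscr N$ has diagonal zero on $\mathscr D$. The cone over $\mathscr D$ is open in $\mathscr B$, so the form is zero. By linear algebra, the tensors $p^{\otimes D}$ with $p\in\mathscr N$ span the algebraic symmetric tensor power of $\mathscr B$. The continuous symmetric forms that represent $A/\eps$ are therefore pointwise bounded on $\mathscr B^D$. By the Banach--Steinhaus theorem for multilinear forms on Fr\'echet spaces, they are uniformly bounded on bounded sets. The sets $\{T_qp^{(r)}:|q|\le R\}$ are bounded, and the claim follows.
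\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
It suffices to reach a contradiction from $\deg\rho>2^{m-1}$ and $a>1/(2m+2)$, where $m\ge0$ is an integer. After decreasing $a$ slightly, we have $|q_t-\rho(p)|\le t^{-a}$ for all large $t$, almost surely. Apply Lemma \ref{lm:clip} with $\theta_t=2t^{-a}$, and put
\[
c_t=\int\tilde u_tp_0,\qquad\sigma_t^2=\int(\tilde u_t-c_t)^2p_0,\qquad g_t(p)=\int(\tilde u_t-c_t)p .
\]
For bounded $q$, every derivative of $g_t(T_qp)$ is $O(\sigma_t)$, and the variance of $\tilde u_t$ under $T_qp$ is within constant factors of $\sigma_t^2$. Constants may depend on $p$ throughout.

Fix $\beta$ with $1/(2m+2)<\beta<a$. Let $n$ run through large powers of $2$, and put $\eps=n^{-\beta}$. For $t\ge n$ we have $|\tilde u_t|,\sigma_t=o(\eps)$. An interval $I\subset[n,2n)$ is \emph{admissible} if $\sum_I\sigma_t^2\le\eps^2$. It has \emph{level $i$} if also $\sum_I\sigma_t\le\eps^{1-i}$. Let $\phi_t(q)=q+c_t+g_t(T_qp)$ be the mean update. The composition of the $\phi_t$ over $I$ has the form $q\mapsto q+F_I(T_qp)$. We will prove, for $0\le i\le m$:
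\begin{equation}\label{eq:claim}
\text{the family of all $F_I$, with $I$ of level $i$, belongs to }\mathcal C_{2^i}^1 .
\end{equation}

On an interval we run the clipped recursion and stop it when it leaves $[-2,2]$. In Steps 1, 3 and 4 it starts from the value of the original recursion. For $p\in\mathscr N$, Lemma \ref{lm:clip}(i) then shows that it is \emph{confined}, meaning $|q_t|\le n^{-a}$ throughout, with probability tending to $1$ uniformly in $I$.

\emph{Step 1: level $0$.} Under $p_0$, the sum of $|\tilde u_t(\delta_t)-c_t|$ over $I$, up to stopping, has expectation $O(\eps)$. With positive probability this sum is $O(\eps)$ and the path is confined. So the deterministic partial sums of $c_t$ over $I$ are $O(\eps)$. The mean displacements over the initial parts of $I$ satisfy $Y_k=\sum_{t<k}c_t+\sum_{t<k}g_t\langle Y_t\rangle$, with time counted from the start of $I$. Lemma \ref{lm:picard} applies with $D=1$, with weight $1$ for the constant term and weights $\sigma_t/\eps$ for the others. This proves \eqref{eq:claim} for $i=0$.

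\emph{Step 2: comparing samples with mean updates.} Assume \eqref{eq:claim} for $i$. Let an admissible interval be cut into pieces $I_l=[t_{l-1},t_l)$ of level $i$, for $1\le l\le K$, and write $F_l=F_{I_l}$. For $t\in I_l$ let $\Psi_t=\phi_{t_l-1}\circ\dots\circ\phi_t$, where the empty composition at the end of the piece is the identity. Subintervals of $I_l$ have level $i$, so $\Psi_t=\id+O(\eps)$ in $C^2([-3,3])$. With the martingale differences $\xi_t=q_{t+1}-\phi_t(q_t)$,
\[
\Psi_{t+1}(q_{t+1})-\Psi_t(q_t)=\Psi_{t+1}'(\phi_t(q_t))\,\xi_t+O(\xi_t^2).
\]
Summing, we get for $t_{k-1}<t\le t_k$, up to stopping,
\begin{equation}\label{eq:track}
q_t-q_{t_0}=\sum_{l\le k}F_l(T_{q_{t_{l-1}}}p)+M_t+E_t+O(\eps)\mathbf 1\{t\ne t_k\}.
\end{equation}
Here $M$ is a stopped martingale with increments $(1+O(\eps))\xi_t$. By admissibility and Doob's inequality, $\E\max_tM_t^2=O(\eps^2)$ and $\E\max_t|E_t|=O(\eps^2)$. This holds for every $p\in\mathscr D$, uniformly in the starting point.

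\emph{Step 3: from level $i$ to level $i+1$.} Let $i<m$ and $D=2^i$, so that $D<\deg\rho$. Cut an interval of level $i+1$ greedily into $K\le3/\eps$ pieces of level $i$. Let $P_l$ be the first term in the expansion of $F_l$, and put $A_k=\sum_{l\le k}P_l$. This is a polynomial of degree at most $D$.

Let $p\in\mathscr N$. On confined paths, $F_l(T_{q_{t_{l-1}}}p)=P_l(p)+O(\eps^2)$. With positive probability the path is confined and $M,E$ are $O(\eps)$. Eq.~\eqref{eq:track} then gives $|A_k(p)|\le C(p)\eps$ for all $k$. By Lemma \ref{lm:span}, $A_k=O(\eps)$ on all of $\mathscr D$. Thus $A_k\in\mathcal C_D^1$.

Let $Y_k=F_{[t_0,t_k)}$, so that $Y_k=Y_{k-1}+F_k\langle Y_{k-1}\rangle$. By Eq.~\eqref{eq:subst},
\[
R_l:=(F_l-P_l)-(A_l\langle F_l\rangle-A_l)\in\mathcal C_D^2 .
\]
Since $A_l\langle Y_l\rangle=(A_l\langle F_l\rangle)\langle Y_{l-1}\rangle$, the increment of $Y_l-A_l\langle Y_l\rangle$ from $l-1$ to $l$ is $R_l\langle Y_{l-1}\rangle$. Therefore
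\[
Y_k=A_k\langle Y_k\rangle+\sum_{l\le k}\eps\,(\eps^{-1}R_l)\langle Y_{l-1}\rangle .
\]
By Eq.~\eqref{eq:double} and Lemma \ref{lm:picard}, $Y_K\in\mathcal C_{2D}^1$. This completes the proof of \eqref{eq:claim}.

By the Cauchy--Schwarz inequality, an admissible interval has $\sum_I\sigma_t\le\eps\sqrt n$. It can be cut into $K\le2\eps^m\sqrt n+1$ pieces of level $m$. With $\eta=\min\{\beta,\beta(m+1)-1/2\}>0$, this gives
\begin{equation}\label{eq:small}
K\eps=O(n^{-\eta}).
\end{equation}

\emph{Step 4: every late window $[n,2n)$ is admissible.} Suppose not. Since $\sigma_t=o(\eps)$, infinitely many windows then contain an admissible interval with $\sum_I\sigma_t^2\ge\eps^2/2$. Apply Eq.~\eqref{eq:track} to it, with $p=p_0$, pieces of level $m$ and $t=t_K$. On confined paths the left side is $o(\eps)$, and the sum differs from the deterministic number $\sum_lF_l(p_0)$ by $O(K\eps n^{-a})=o(\eps)$. So $M_{t_K}/\eps$, minus a deterministic number, tends to $0$ in probability.

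The increments of $M/\eps$ are bounded, and so is the sum of their conditional variances. By the Burkholder--Rosenthal inequality, $M_{t_K}/\eps$ has bounded fourth moment. Its variance must therefore tend to $0$. But stopping has vanishing probability, and on unstopped paths the conditional variances add up to at least a positive constant. This is a contradiction.

\emph{Step 5: the value cannot move.} Take $p=p_*$. By Step 4 and Eqs.~\eqref{eq:track} and \eqref{eq:small}, the largest displacement during the window $[n,2n)$, up to stopping, has expectation $O(n^{-\eta})$. This is uniform in the starting point. Summing over all later dyadic windows again gives $O(n^{-\eta})$. So the clipped recursion, started in $[-1,1]$ at time $n$, leaves $[-2,2]$ with probability $O(n^{-\eta})$. This contradicts Lemma \ref{lm:clip}(ii).
\end{proof}

\subsection{Proofs on Degrees and Convexity}\label{sec:pdeg}
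A valuation function is locally Lipschitz on every finite-dimensional affine slice of $\mathscr D$. Indeed, adding $\theta f$ with $\int f=0$ changes the survival function by at most $C|\theta|e^{-|x|}$. The new law therefore lies, in stochastic order, between two translates of the old one by $\pm C'|\theta|$. The moment model is locally Lipschitz because it is a polynomial.

\begin{proof}[Proof of Proposition \ref{prop:deg}]
The upper bounds follow from the functions $h$ given in Section \ref{sec:human}. For the lower bounds we use the following criterion. Suppose that every $p\in\mathscr N$ lies in a finite-dimensional slice on which $\rho$ is analytic near $p$, has nonzero gradient at $p$, and vanishes to order exactly $k$ along some complex line through $p$. Then $\deg\rho\ge k$.

To prove this, let $P\ne0$ vanish on $\mathscr N$ and have minimal degree. Some directional derivative $\partial_gP$, with $\int g=0$, is a nonzero polynomial of smaller degree. Hence $\partial_gP(p)\ne0$ for some $p\in\mathscr N$. Choose a direction $f$ in the slice at $p$ with $\partial_f\rho(p)\ne0$. By the Lipschitz property and the intermediate value theorem, for small $\theta$ there is $\theta'=O(\theta)$ with $p+\theta g+\theta'f\in\mathscr N$. Expanding $P$ at these points shows that $\partial_fP(p)\ne0$. So on the slice $P=U\rho$ near $p$, with $U$ analytic and $U(p)\ne0$. On the complex line, $P$ then has a zero of order exactly $k$. Its degree is at least $k$.

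\emph{Analytic weighting.} Let $w^{(k)}\not\equiv0$, and let $S$ be the survival function of $p$. Choose $x_1$ with $w^{(j)}(S(x_1))\ne0$ for $1\le j\le k$. Take a nonzero smooth $\chi\ge0$ supported in $(0,1)$, and put $\chi_l(x)=\chi((x-x_1)/b-l)$ for $1\le l\le k$. On the slice with survival functions $S+\sum_l\theta_l\chi_l$, the valuation $\rho_w$ is analytic near $\theta=0$. Its $j$th derivative in the direction $z\in\mathbb C^k$ is
\[
\sum_lz_l^j\int w^{(j)}(S)\chi_l^j=b\,w^{(j)}(S(x_1))\Big(\int\chi^j\Big)\sum_l(1+o(1))z_l^j\qquad(b\to0).
\]
At the vector of $k$th roots of unity, the power sums of orders $1,\dots,k-1$ vanish and have a Jacobian of full rank, while the $k$th equals $k$. For small $b$, the implicit function theorem gives a nearby $z$ along which $\rho_w$ vanishes to order exactly $k$. The gradient is nonzero. So $\deg\rho_w\ge k$ whenever $w^{(k)}\not\equiv0$, which proves both claims about $w$.

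\emph{Moments.} In terms of the raw moments $m_j$, we have $\rho=C_1(m_1)+\sum_{j=2}^kC_j(m_1)m_j$, where $\deg C_1=k$ and $\deg C_j=k-j$ for $j\geq2$. Use a slice with coordinates $m_1,\dots,m_k$. The gradient is nonzero since $C_k=\lambda_k$. Move $m_1$ by $\theta$ and $m_j$ by $z_j\theta$. The polynomials $\theta C_j(m_1+\theta)$, for $2\le j\le k$, have degrees $k-1,\dots,1$. So the $z_j$ can be chosen to cancel the terms $\theta,\dots,\theta^{k-1}$. The term $\theta^k$ remains, and the criterion applies.

\emph{CVaR.} For $z>0$, consider the affine space
\[
\mathscr A_z=\Big\{f\in\mathscr B:\ \int f=1,\ \int_{-\infty}^zf=\tau,\ \int_{-\infty}^zxf(x)\,dx=0\Big\}.
\]
Its intersection with $\mathscr D$ is nonempty, relatively open and contained in $\mathscr N$. A polynomial $P$ of degree $D$ that vanishes on $\mathscr N$ therefore vanishes on all of $\mathscr A_z$. The functionals defining $\mathscr A_1,\dots,\mathscr A_{D+1}$ are linearly independent, with $\int f$ counted once. So for any $p\in\mathscr D$ there is $g$ with $p+lg\in\mathscr A_l$ for $l=1,\dots,D+1$. Then $P$ has $D+1$ zeros on this line, and $P(p)=0$. Hence $P=0$.
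\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rigid}]
(ii) By Theorem \ref{th:lower}, $\deg\rho=1$. Let $P$ be a nonconstant affine function that vanishes on $\mathscr N$. The valuation $\rho$ is continuous on segments, so it has constant sign on each of the convex sets $\{P>0\}$ and $\{P<0\}$ in $\mathscr D$. Every point of $\{P=0\}$ is approached along a line from both sets. Since $\rho$ takes both signs, the two signs are opposite and $\mathscr N=\{P=0\}$. This set and its translates are convex.

(i) Apply Lemma \ref{lm:clip} with $\theta_t=1$. The functions $\tilde u_t$ are nondecreasing. Put $d_t=\int e^{-|x|}\,d\tilde u_t(x)$. For $X$ with density $p\in\mathscr D$ and bounded $q$, there are $c,C>0$ with
\[
-\frac{d}{dq}\E\tilde u_t(X-q)=\int p(x+q)\,d\tilde u_t(x)\ge cd_t,\qquad\E|\tilde u_t(X-q)-\tilde u_t(0)|\le Cd_t .
\]
In particular, the conditional variance of an update is $O(d_t)$.

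Suppose that $\sum_td_t<\infty$. Then $\sum_t|\tilde u_t(\delta_t)-\tilde u_t(0)|<\infty$ almost surely. Since $q_t$ converges, so does $\sum_t\tilde u_t(0)$. The largest displacement after time $n$, up to the exit from $[-2,2]$, thus has expectation $o(1)$, uniformly in the starting point. This contradicts Lemma \ref{lm:clip}(ii). Hence $D_N=\sum_{t\le N}d_t\to\infty$. By the strong law for martingales, the accumulated noise up to time $N$ is $o(D_N)$ almost surely. Since $q_t$ converges, the accumulated drift is also $o(D_N)$.

Suppose that $\rho(p_1)=\rho(p_2)\ne\rho(p)$ for a mixture $p$ of $p_1,p_2\in\mathscr D$. After a common translation we may assume $\rho(p_1)=\rho(p_2)<0<\rho(p)$; the opposite order is symmetric. Put $\Gamma_N(f)=\sum_{t\le N}\int\tilde u_tf$. Under $p_i$, the value $q_t$ is eventually below a negative constant, so its drift is at least $\int\tilde u_tp_i+c'd_t$ for some $c'>0$. This gives $\Gamma_N(p_i)\le-c'D_N+o(D_N)$ for $i=1,2$. Under $p$, the value is eventually positive, which gives $\Gamma_N(p)\ge-o(D_N)$. These bounds contradict the linearity of $\Gamma_N$.
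\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Agrachev et~al.(2016)]{agrachev2016}
Agrachev, A., Baryshnikov, Y., and Sarychev, A. (2016). Ensemble controllability by Lie algebraic methods. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 22.

\bibitem[Casalaina-Martin et~al.(2017)]{casalaina2017}
Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. (2017). Multi-observation elicitation. \emph{Conference on Learning Theory}.

\bibitem[Coache et~al.(2022)]{coache2022}
Coache, A., Jaimungal, S., and Cartea, \'A. (2022). Conditionally elicitable dynamic risk measures for deep reinforcement learning. arXiv:2206.14666.

\bibitem[Dawson and Nielsen(2006)]{dawson2006}
Dawson, C.~M. and Nielsen, M.~A. (2006). The Solovay--Kitaev algorithm. \emph{Quantum Information and Computation}, 6.

\bibitem[D\"urr et~al.(2013)]{durr2013}
D\"urr, H.-B., Stankovi\'c, M.~S., Ebenbauer, C., and Johansson, K.~H. (2013). Lie bracket approximation of extremum seeking systems. \emph{Automatica}, 49.

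\bibitem[Gneiting(2011)]{gneiting2011}
Gneiting, T. (2011). Making and evaluating point forecasts. \emph{Journal of the American Statistical Association}, 106.

\bibitem[Huang and Haskell(2018)]{huang2018}
Huang, W. and Haskell, W.~B. (2018). Stochastic approximation for risk-aware Markov decision processes. arXiv:1805.04238.

\bibitem[Jean(2001)]{jean2001}
Jean, F. (2001). Complexity of nonholonomic motion planning. \emph{International Journal of Control}, 74.

\bibitem[Kou and Peng(2016)]{kou2016}
Kou, S. and Peng, X. (2016). On the measurement of economic tail risk. \emph{Operations Research}, 64.

\bibitem[Luo and Delage(2026)]{luo2026}
Luo, Y. and Delage, E. (2026). Actor-critic algorithm for dynamic expectile and CVaR. arXiv:2605.07857.

\bibitem[Mihatsch and Neuneier(2002)]{mihatsch2002}
Mihatsch, O. and Neuneier, R. (2002). Risk-sensitive reinforcement learning. \emph{Machine Learning}, 49.

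\bibitem[Prelec(1998)]{prelec1998}
Prelec, D. (1998). The probability weighting function. \emph{Econometrica}, 66.

\bibitem[Ramasubramanian et~al.(2021)]{ramasubramanian2021}
Ramasubramanian, B., Niu, L., Clark, A., and Poovendran, R. (2021). Reinforcement learning beyond expectation. arXiv:2104.00540.

\bibitem[Shen et~al.(2013)]{shen2013}
Shen, Y., Stannat, W., and Obermayer, K. (2013). Risk-sensitive Markov control processes. \emph{SIAM Journal on Control and Optimization}, 51.

\bibitem[Shen et~al.(2014)]{shen2014}
Shen, Y., Tobia, M.~J., Sommer, T., and Obermayer, K. (2014). Risk-sensitive reinforcement learning. \emph{Neural Computation}, 26. arXiv:1311.2097.

\bibitem[Sussmann and Liu(1991)]{sussmann1991}
Sussmann, H.~J. and Liu, W. (1991). Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. \emph{IEEE Conference on Decision and Control}.

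\bibitem[Symmonds et~al.(2011)]{symmonds2011}
Symmonds, M., Wright, N.~D., Bach, D.~R., and Dolan, R.~J. (2011). Deconstructing risk: Separable encoding of variance and skewness in the brain. \emph{NeuroImage}, 58.

\bibitem[Tversky and Kahneman(1992)]{tversky1992}
Tversky, A. and Kahneman, D. (1992). Advances in prospect theory: Cumulative representation of uncertainty. \emph{Journal of Risk and Uncertainty}, 5.

\bibitem[Wang and Delage(2025)]{wang2025}
Wang, W. and Delage, E. (2025). Planning and learning in average risk-aware MDPs. arXiv:2503.17629.

\bibitem[Weber(2006)]{weber2006}
Weber, S. (2006). Distribution-invariant risk measures, information, and dynamic consistency. \emph{Mathematical Finance}, 16.

\bibitem[Yaari(1987)]{yaari1987}
Yaari, M.~E. (1987). The dual theory of choice under risk. \emph{Econometrica}, 55.

\end{thebibliography}
\end{document}
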